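# The logic of polynomial and smooth graph neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The first-order queries that ReLU Graph Neural Networks (GNNs) express uniformly are those of graded modal logic (GC2). We determine the corresponding logic for polynomial activations. Every polynomial of degree at least two gives the same fragment, PGC2, for which we provide a syntax, a description by a single kind of obstruction, and a decision procedure. A GC2 query outside PGC2 needs polynomial GNNs of depth $\Theta(\log n)$ on graphs with $n$ vertices. We then prove that the usual smooth activations, including the unbounded softplus, SiLU and GELU, express no first-order query outside PGC2. For sigmoid, tanh, SiLU and GELU the inclusion is strict: they miss a negation-free query with three quantifiers, even with real weights and skip connections. For first-order queries, the activation $x^2$ is therefore strictly more expressive than each of these four universal approximators.

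## 1. Introduction

A GNN is trained on some graphs and then applied to others, often larger ones. This makes it important to know which vertex properties one fixed network can recognize on all graphs. Such properties are said to be expressed *uniformly*. Barceló et al. [BKM+20] proved that every first-order query expressed by a GNN belongs to GC2, and that ReLU networks express all of GC2. Grohe [Gro21] asked what happens with other activation functions. See [KL26] for a recent survey.

Most answers concern activations with exactly linear or constant pieces. Eventually constant activations are described by logics with Presburger quantifiers [BLT26], and have been compared with ReLU in [BGL+26a, BGL+26b]. For analytic activations, the known obstruction is the query "all neighbors have degree at least two", together with its variants. Khalife [Kha23] introduced it to limit polynomial and rational GNNs. He also gave a small fragment, RGC2, that polynomial GNNs express, conjectured that it is close to optimal, and asked for the exact logic. Khalife and Tonelli-Cueto [KT25] used the same query against sigmoid, tanh and related bounded activations. These works do not determine the logic of any of these networks, and they leave aside unbounded activations such as GELU.

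By other measures, polynomials are the weak activations. They are the only continuous ones for which shallow networks are not universal approximators [LLPS93]. A GNN of fixed size can match color refinement with any non-polynomial analytic activation [BKR24], but not with a polynomial one [KB23]. We show that first-order queries rank the activations differently.

**Main contributions.** Write $\mathcal L_\sigma$ for the first-order queries expressed uniformly with activation $\sigma$. On graphs with at least two colors, we prove
$$\mathcal L_{\mathrm{Sigmoid}},\ \mathcal L_{\tanh},\ \mathcal L_{\mathrm{SiLU}},\ \mathcal L_{\mathrm{GELU}}\ \subsetneq\ \mathcal L_{x^2}=\mathrm{PGC2}\ \subsetneq\ \mathrm{GC2}.$$
This combines three theorems.

1. All polynomials of degree at least two have the same logic PGC2. It is much larger than RGC2, and membership in it is decidable. The trees of [Kha23], placed in an arbitrary context, are the only obstruction.
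2. For a wide class of analytic activations of at most linear growth, $\mathcal L_\sigma\subseteq\mathrm{PGC2}$.
3. Sigmoid, tanh, SiLU and GELU face a second obstruction, which polynomials avoid. It involves no negation and comes from transcendence theory.

The main theorem of [Kha23] is stated for all rational activations. In that generality it is false (Remark 3.11). Our second theorem establishes it for rational activations of at most linear growth.

Section 2 fixes the notation and Section 3 states the results. The three theorems are proved in Sections 4, 5 and 6, with one lemma deferred to Appendix A. Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Graph Neural Networks

Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors. The indicator of color $i$ is $\mathsf{Col}_i$. For a function $f$ on vertices, put $(Af)(v)=\sum_{w\in N(v)}f(w)$. We have $0\in\mathbb N$.

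**Definition 2.1.** A *network with activation $\sigma$* is a composition of real affine maps and of maps that apply $\sigma$ to some of the coordinates. A *$\sigma$-GNN* with $\tau$ iterations starts from $\xi^0=(\mathsf{Col}_1,\dots,\mathsf{Col}_\ell)$ and computes
$$\xi^{t+1}(v)=\mathsf{comb}_t\big(\xi^t(v),(A\xi^t)(v)\big),$$
where each $\mathsf{comb}_t$ is such a network. Its output $\xi^\tau$ is a scalar. Its *depth* is its total number of affine layers.

Coordinates may thus skip the activation. Our negative results allow this, and our constructions do not need it.

If $\sigma$ is a polynomial of degree at least two, its finite differences give $x$ and $x^2$, and hence products. Its networks therefore compute exactly the polynomial maps. The outputs of its GNNs are the *polynomial features*: the smallest real algebra of vertex functions that contains the $\mathsf{Col}_i$ and is closed under $A$.

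### 2.2. Logical background: GC2 and trees

GC2 formulas are built from the $\mathsf{Col}_i(x)$ by Boolean connectives and the quantifiers $\exists^{\ge s}y\,(E(x,y)\wedge\varphi(y))$. We abbreviate the latter by $\Diamond^{\ge s}\varphi$. On a rooted tree, queries are evaluated at the root. The *children* of a rooted tree are the subtrees hanging from its root.

The *unraveling* $U_h(G,v)$ is the tree of non-backtracking walks of length at most $h$ from $v$, each colored like its last vertex. Given $K\ge1$, the *type* of a rooted tree records the color of its root and, recursively, the number of its children of each type, capped at $K$. There are finitely many types of each height.

We use two standard facts about a GC2 query $Q$. If $h$ bounds its nesting of quantifiers, then $Q(G,v)=Q(U_h(G,v))$. If $K$ bounds its quantifier rank as a first-order formula, then $Q$ agrees on trees of the same type, by an Ehrenfeucht–Fraïssé game.

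### 2.3. Matchings and o-minimality

In a finite bipartite graph, choose a set of vertices on each side. If both sets satisfy Hall's condition, then one matching covers both. This is Hall's theorem combined with the Mendelsohn–Dulmage theorem [MD58].

In an o-minimal expansion of the real field, the following hold [vdD98].

- A definable subset of $\mathbb R$ is a finite union of points and intervals. Their number is bounded in any definable family.
- A definable set that is dense in a nonempty open set has interior.
- A definable function on a nonempty open set is continuous on some ball.

The expansion by $\exp$, $\operatorname{erf}$ and $\arctan$ is o-minimal [Wil99].

## 3. Uniform expressivity of GNNs

**Definition 3.1** ([Gro21]). A GNN *uniformly expresses* $Q$ if there is $\epsilon<1/2$ such that, on all graphs, its output is at least $1-\epsilon$ where $Q$ holds and at most $\epsilon$ elsewhere.

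**Theorem 3.2** ([BKM+20]). *For every $\sigma$, $\mathcal L_\sigma\subseteq\mathrm{GC2}=\mathcal L_{\mathrm{ReLU}}$.*

Our logic has a third truth value $*$, which signals that a count has overflowed.

**Definition 3.3** (PGC2). *Three-valued formulas* are built from $0,*,1$ and the $\mathsf{Col}_i$ by $\neg,\wedge,\vee$ and quantifiers $\exists^{[s,r]}$ with $1\le s\le r$. They are evaluated on rooted trees, with $\mathsf{Col}_i$ referring to the root. The connectives are Kleene's: $\wedge$ and $\vee$ are minimum and maximum for the order $0<*<1$, and $\neg$ reverses this order. If $\varphi$ has value $1$ on $a$ children and a nonzero value on $a'$ children, then
$$\exists^{[s,r]}\varphi=\begin{cases}0&\text{if }a'<s,\\ 1&\text{if }s\le a\text{ and }a'\le r,\\ *&\text{otherwise.}\end{cases}$$
A formula of quantifier depth at most $h$ is evaluated at $(G,v)$ on $U_h(G,v)$. The *PGC2 queries* are the Boolean combinations of statements "$\varphi$ has value $1$".

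These queries are first-order. For example, $\neg\exists^{[1,1]}\neg\exists^{[1,5]}1$ has value $1$ exactly when all neighbors have degree between $2$ and $6$.

**Definition 3.4** (Boxes). Take a rooted tree $C$ with a vertex $u$, a rooted tree $S$ with a vertex $z$, and a forest $R$ of rooted trees. Let $S(k)$ be $S$ with $k$ copies of $R$ hung below $z$. Let $T[k_1,\dots,k_m]$ be $C$ with $S(k_1),\dots,S(k_m)$ hung below $u$. A query $Q$ *contains boxes* if, for some such data and some $\beta\in\{0,1\}$, we have for all $m\ge0$
$$Q(T[k_1,\dots,k_m])=\begin{cases}\beta&\text{if all }k_i\ge1,\\ 1-\beta&\text{if exactly one }k_i\text{ is }0.\end{cases}$$

When $C$, $S$ and $R$ are single vertices, these are the trees of [Kha23]. They show that "all neighbors have degree at least two" contains boxes. The name refers to the one-in-a-box theorem of Minsky and Papert [MP69].

Following [MP69], the *order* $\operatorname{ord}_n(Q)$ is the least degree of a real polynomial, in the edge and color indicators of graphs on $\{1,\dots,n\}$, that is positive exactly when $Q$ holds at vertex $1$.

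**Theorem 3.5.** *Let $\sigma$ be a polynomial of degree at least two. Then $\mathcal L_\sigma=\mathrm{PGC2}$. For a GC2 query $Q$, the following are equivalent, and it is decidable whether they hold:*

- *(a) $Q\in\mathcal L_\sigma$;*
- *(b) $\operatorname{ord}_n(Q)$ is bounded;*
- *(c) $Q$ does not contain boxes;*
- *(d) $Q\in\mathrm{PGC2}$.*

*If they fail, then $\operatorname{ord}_n(Q)=\Omega(n^{1/3})$.*

Condition (b) does not mention message passing. So polynomial GNNs of bounded depth gain no GC2 query from global sum readout, vertex identifiers, weights depending on $n$, or a vanishing margin.

**Corollary 3.6.** *For such $\sigma$, the least depth of a $\sigma$-GNN expressing a GC2 query $Q$ on graphs with at most $n$ vertices is $O(1)$ if $Q\in\mathrm{PGC2}$, and $\Theta(\log n)$ otherwise.*

**Example 3.7.** Every negation-free GC2 query is in PGC2. Represent "false" by $0$ and "true" by any positive integer. Then $\vee$ is a sum and $\wedge$ is a product. The quantifier $\Diamond^{\ge s}$ is the $s$-th elementary symmetric polynomial of the neighbors' values, which Newton's identities express through power sums.

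**Definition 3.8.** An activation is *mild* if it is analytic on $\mathbb R$, is definable in an o-minimal expansion of the real field, and has asymptotic expansions $\sum_{i\le1}a_i^\pm x^i$ in integer powers as $x\to\pm\infty$.

The following activations are mild:

- $\mathrm{Sigmoid}(x)=1/(1+e^{-x})$, $\tanh$ and $\arctan$;
- softplus $\log(1+e^x)$ and Mish $x\tanh\log(1+e^x)$;
- $\mathrm{SiLU}(x)=x\,\mathrm{Sigmoid}(x)$ and $\mathrm{GELU}(x)=\frac x2\big(1+\operatorname{erf}(x/\sqrt2)\big)$;
- rational functions with no real pole and at most linear growth.

**Theorem 3.9.** *If $\sigma$ is mild, then $\mathcal L_\sigma\subseteq\mathrm{PGC2}$.*

**Theorem 3.10.** *Let $\ell\ge2$ and let $\sigma$ be Sigmoid, $\tanh$, SiLU or GELU. No $\sigma$-GNN uniformly expresses*
$$Q^\star=\Diamond^{\ge1}\Diamond^{\ge4}\Diamond^{\ge1}\mathsf{Blue}.$$
*Hence $\mathcal L_\sigma\subsetneq\mathcal L_{x^2}$.*

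**Remark 3.11.** Theorem 3.9 needs a growth condition. Appendix B shows that $x^3+1/(1+x^2)$ expresses all of GC2, contrary to the statement in [Kha23]. The argument there bounds the degree of the root's embedding independently of the number $m$ of branches. This bound holds for polynomials, but not for a sum of $m$ fractions with different denominators.

## 4. The polynomial fragment of GC2

**Overview.** We prove (d)⇒(a)⇒(b)⇒(c)⇒(d). The last implication is the main one. For it, we order trees by an operation that deletes repeated subtrees. Matching arguments show that the down-sets of this order are definable. We then show that a query without boxes cannot change along a cycle of the order.

### 4.1. From formulas to polynomials, and the lower bound

**Lemma 4.1.** *Every PGC2 query is uniformly expressed by a polynomial feature.*

*Proof.* We attach to each formula $\varphi$ an integer-valued function $p_\varphi$ on rooted trees. It equals $0$ or $1$ when $\varphi$ does, and it is at least $2$ when $\varphi=*$. Atoms are immediate, and $\vee$ reduces to $\neg$ and $\wedge$. Put
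$$p_{\neg\varphi}=(p_\varphi^2-1)^2,\qquad p_{\varphi\wedge\psi}=p_\varphi p_\psi.$$
For $\exists^{[s,r]}\varphi$, let $e_i$ be the elementary symmetric polynomials in the values of $p_\varphi$ on the children. Then $e_i=0$ exactly when $a'<i$. Define integers $c_i$ and $t$ by
$$\pi(X)=\sum_{i=0}^r e_iX^i=\sum_{i=0}^r c_i(X+1)^i,\qquad t=e_{r+1}+\sum_{i<s}c_i^2 .$$
If $a'\le r$, then $\pi$ is the product of the factors $1+p_\varphi X$ over the children, and it vanishes at $-1$ to order $a$. So $t=0$ exactly when the quantifier has value $1$. If $a'<s$, then $\sum_{i<s}c_i=\pi(0)=1$. We may therefore take
$$p_{\exists^{[s,r]}\varphi}=\Big(1-\sum_{i<s}c_i\Big)^2+2e_st .$$

Next we evaluate these functions on unravelings. Call a finite sum $F(x,y)=\sum_i f_i(x)g_i(y)$, with $f_i,g_i$ polynomial features, an *edge feature*. Edge features form an algebra. The sum $\sum_{z\in N(y)}F(y,z)=\sum_i f_i(y)(Ag_i)(y)$ is a polynomial feature. Subtracting $F(y,x)$ shows that the sum over $N(y)\setminus\{x\}$ is an edge feature. By induction and Newton's identities, the value of $p_\varphi$ below a walk ending in $x,y$ is an edge feature, and its value at the root is a polynomial feature.

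Finally, consider a Boolean combination of conditions $t_1=0,\dots,t_q=0$, where $t_j=(p_{\varphi_j}-1)^2$. By induction on $q$, it is given by the sign of a feature $g$ with nonzero integer values. Indeed, if $g_0$ and $g_1$ work in the cases $t_q=0$ and $t_q\ne0$, take $g=g_0+t_q(1+g_0^2)g_1$. ∎

The next proof is the argument of [MP69], applied to our trees.

**Lemma 4.2.** *If a GC2 query $Q$ contains boxes, then $\operatorname{ord}_n(Q)=\Omega(n^{1/3})$.*

*Proof.* Take $T[0,\dots,0]$ with $m$ branches, and $4m^2$ detached copies of $R$ for each branch. This uses $O(m^3)$ vertices. Padding with isolated vertices, we can take $m=\Omega(n^{1/3})$. Let a Boolean variable $x_{ij}$ control the edges that attach the $j$-th copy to branch $i$. GC2 ignores other connected components, so $Q$ takes the value $Q(T[k_1,\dots,k_m])$ with $k_i=\sum_jx_{ij}$.

Restrict a representing polynomial of degree $D$ to these variables. After subtracting a small constant, it is negative wherever $Q$ fails. Its average over all $x$ with given sums $k_i$ is a polynomial $P(k)$ of degree at most $D$, with the same signs. Substitute $k_i=(y-2i)^2$ for $y=1,\dots,2m+1$. No $k_i$ vanishes for odd $y$, and exactly one does for even $y$. We obtain a polynomial in $y$ of degree at most $2D$ with $2m$ sign changes. Hence $D\ge m$. ∎

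### 4.2. From the absence of boxes to a formula

Fix a GC2 query $Q$, and $h,K$ as in Section 2.2. To *prune* a tree is to delete $K$ isomorphic subtrees with a common parent. Let $\preceq$ be the least preorder in which trees of the same type are equivalent and pruning makes a tree smaller. Its equivalence classes are called *classes*. Going down preserves the color of the root and does not increase the height. Replacing a child by a smaller or equivalent tree, which we call *lowering* it, lowers the whole tree.

A class is *heavy* in $T$ if it contains at least $K$ children of $T$. Let $F(T)$ be the down-set generated by the heavy classes. The children outside $F(T)$ are *essential*. The type of $T$ determines $F(T)$ and the multiset of types of the essential children.

**Lemma 4.3.** *Let $T'$ be obtained from $T$ by lowering essential children, and then adding or removing any children that belong to $F(T)$. Then $T'\preceq T$.*

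*Proof.* Make the children within each heavy class identical. This does not change the class of $T$. We can now add copies of these children without changing the type, and lower the copies to any members of $F(T)$. So adding children from $F(T)$ lowers the tree.

Lower the essential children as prescribed. Let $x_1,\dots,x_q$ be the children that now lie in $F(T)$. Add $K-1$ copies of each $x_j$, and add the children of $T'$ that lie in $F(T)$. Pruning $q$ times gives $T'$. ∎

**Lemma 4.4.** *Let $D_0,D_1$ be disjoint down-sets of trees of height at most $i$. There is a formula $\chi[D_0,D_1]$ of depth at most $i$ that, among such trees, has value $0$ exactly on $D_0$ and value $1$ exactly on $D_1$.*

*Proof.* For $i=0$, colors and constants suffice. Let $i\ge1$ and assume the lemma for $i-1$. Below, $W$ and $Z$ range over the finitely many down-sets of trees of height at most $i-1$.

***Claim 1.*** *For each $T$, some formula $\psi_T$ has value $1$ on the whole type of $T$, and has value $1$ only on trees $T'\preceq T$.*

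Let $F=F(T)$ and let $x_1,\dots,x_p$ be the essential children. Let $\psi_T$ be the conjunction of the color of the root with the following formulas:

- $\neg\exists^{[n+1,n+1]}\chi[W,\emptyset]$ for each $W\supseteq F$, where $n=\#\{j:x_j\notin W\}$;
- $\exists^{[s,p]}\chi[F,Z]$ for each $Z$ disjoint from $F$ with $s=\#\{j:x_j\in Z\}\ge1$.

It has value $1$ on the type of $T$. Suppose it has value $1$ on $T'$. Let $y_1,\dots,y_q$ be the children of $T'$ outside $F$, and join $y_k$ to $x_j$ when $y_k\preceq x_j$. Call $x_j$ *rigid* if it has no lower bound in $F$.

Given a set $J$ of $y$'s, let $W$ consist of the trees that lie above no member of $J$. The first kind of conjunct shows that $J$ has at least $|J|$ neighbors. Given a nonempty set $I$ of rigid $x$'s, let $Z$ be the down-set it generates. The second kind shows that $I$ has at least $|I|$ neighbors. So one matching covers all the $y$'s and all rigid $x$'s. Lower each matched $x_j$ to its partner, and lower each unmatched one into $F$. Lemma 4.3 gives $T'\preceq T$.

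***Claim 2.*** *If $T_0$ and $T_1$ have no common lower bound, some formula $\varphi_{T_0,T_1}$ has value $0$ on the type of $T_0$ and value $1$ on the type of $T_1$.*

We may assume that the roots have the same color. Let $F=F(T_0)\cup F(T_1)$. Join an essential child of $T_0$ to one of $T_1$ when they have a common lower bound. Again call a child rigid if it has no lower bound in $F$.

Suppose a matching covers all rigid children. Lower each matched pair to a common lower bound, and lower the unmatched essential children into $F$. The resulting trees $T_0',T_1'$ have the same children outside $F$. Form a tree whose children are these common ones, those of $T_0'$ in $F\setminus F(T_0)$, and those of $T_1'$ in $F\setminus F(T_1)$. By Lemma 4.3 it lies below both $T_0$ and $T_1$, a contradiction.

So Hall's condition fails on one side. Up to negating the formula, some set $I$ of $s$ rigid children of $T_1$ has fewer than $s$ neighbors. Let $Z$ be the down-set generated by $I$. Let $W$ be the down-set generated by $F$ and the essential children of $T_0$ not adjacent to $I$. These two down-sets are disjoint. If $T_1$ has $p$ essential children, then $\exists^{[s,p]}\chi[W,Z]$ has the required values.

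To conclude, let $T_j$ range over representatives of the types in $D_j$, and put
$$\psi_j=\bigvee_{T_j}\psi_{T_j},\qquad\varphi=\bigvee_{T_1}\bigwedge_{T_0}\varphi_{T_0,T_1}.$$
Then $\psi_j=1$ exactly on $D_j$, and $\varphi=j$ on $D_j$. Take $\chi[D_0,D_1]=(\varphi\wedge\psi_1)\vee(*\wedge\neg\psi_0)$. ∎

**Lemma 4.5.** *If $Q$ does not contain boxes, it is constant on each class of trees of height at most $h$.*

*Proof.* For trees of height at most $i$, write $X\approx_iY$ if $Q$ never changes when, in a tree of height at most $h$, a subtree $X$ rooted at depth $h-i$ is replaced by $Y$. Trees of the same type are related in this way. We show by induction on $i\le h$ that trees in the same class are too. The case $i=0$ is clear.

Let $i\ge1$. By induction, replacing a child by a member of its class preserves $\approx_i$. Write $T+x$ for $T$ with an additional child $x$.

***Claim 1.*** *If $x\in F(T)$, then $T+x\approx_iT$.*

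First suppose that a tree $X$ has $K$ children equal to $y$, and that $y'$ is obtained by pruning $y$. Take $S=y'$ and let $R$ be the $K$ deleted subtrees. Then $S(k)$ has the type of $y$ for all $k\ge1$. Hence $X+S(k_1)+\dots+S(k_m)$ has the type of $X$ if all $k_j\ge1$, and the type of $X+y'$ if exactly one $k_j$ is $0$. Since $Q$ contains no boxes, $X+y'\approx_iX$. The same conclusion holds if $y'$ has the type of $y$.

Now choose a chain $x_0,\dots,x_n=x$ that starts in a heavy class, each step being a pruning or preserving the type. We may assume that $T$ has $K$ children equal to $x_0$. Add $K$ copies of $x_1$, then $K$ copies of $x_2$, and so on, to both $T$ and $T+x$. Each addition preserves $\approx_i$, and the two resulting trees have the same type. This proves the claim.

The *profile* $\nu_T$ assigns to each class $c$ of height at most $i-1$ the value $\infty$ if $c\subseteq F(T)$, and otherwise the number of children of $T$ in $c$. Two trees with the same root color and profile are related by $\approx_i$. To see this, make their essential children identical, and use Claim 1 to add to each tree the other's remaining children.

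List the classes so that larger ones come first, and compare profiles lexicographically.

***Claim 2.*** *Pruning does not increase the profile.*

Pruning at the root increases no coordinate. Any other pruning moves one child from a class $c$ to a class $c'\preceq c$, and we may assume $c'\ne c$. The coordinates before $c$ do not change, and the coordinate at $c$ does not increase. If it stays the same, it is $\infty$ in both trees. Then $c$ and $c'$ lie in $F$ both before and after the pruning. No other class becomes or ceases to be heavy, so $F$ and the profile are unchanged. This proves the claim.

The profile depends only on the type. By Claim 2 it is therefore constant on classes, which completes the induction. ∎

*Proof of Theorem 3.5.* Lemma 4.1 gives (d)⇒(a). A polynomial feature has degree bounded independently of $n$ in the indicators, which gives (a)⇒(b). Lemma 4.2 gives (b)⇒(c) and the final assertion.

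Assume (c). By Lemma 4.5, on trees of height at most $h$ the query is a finite union of classes. Each class is a difference of two down-sets. By Lemma 4.4, a down-set $D$ is defined by "$\chi[\emptyset,D]$ has value $1$". Since $Q(G,v)=Q(U_h(G,v))$, we obtain (d). With Theorem 3.2 and Lemma 4.1, this proves $\mathcal L_\sigma=\mathrm{PGC2}$.

The proof also shows that the four conditions hold exactly when $Q$ is constant on classes. These are the strongly connected components of the finite graph of prunings between types. That graph is computable: each edge has a witness in which, apart from the deleted subtrees and the path leading to them, no vertex has more than $K$ children of one type. The deleted subtrees can be reduced in the same way. ∎

*Proof of Corollary 3.6.* A GNN of depth $d$ computes a polynomial of degree at most $(2\deg\sigma)^d$, which gives the lower bound. For the upper bound, each threshold on $\{0,\dots,n\}$ is interpolated by a polynomial of degree at most $n$. A network of depth $O(\log n)$ computes it. ∎

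## 5. Smooth GNNs stay within the polynomial fragment

**Overview.** Khalife and Tonelli-Cueto [KT25] use a vertex of large degree to saturate bounded activations. With unbounded activations, that vertex can instead amplify the influence of a single branch. We handle this by imitating one exceptional branch, to very high precision, with a real linear combination of ordinary branches. Expansions in powers of a large multiplicity are also used in [BGL+26b], for eventually constant activations.

Fix a mild $\sigma$ and a $\sigma$-GNN with $\tau$ iterations. By o-minimality $\sigma'$ has limits at $\pm\infty$, and they are finite because $\sigma$ grows at most linearly. So every $\mathsf{comb}_t$ is Lipschitz.

A *weighted tree* has a distinguished vertex $u$ and a real weight $\omega(w)$ on each other vertex. Orient it away from $u$ and run the GNN with
$$(Af)(v)=f(\text{parent of }v)+\sum_{w\text{ child of }v}\omega(w)f(w),$$
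omitting the first term at $u$. For weights in $\mathbb N$, this gives the embeddings of the ordinary tree in which each subtree is repeated according to its weight. Unspecified weights are $1$.

We write $C+\sum_a n_aB_a$ for the tree $C$ with branches $B_a$ hung below $u$, their roots having weights $n_a$. A branch of weight $0$ receives embeddings but affects nothing else.

Given $B_0,\dots,B_r$ and $\mu\in(0,\infty)^r$ with $\sum_a\mu_a=1$, put
$$T_m=C+B_0+\sum_{a=1}^r m\mu_aB_a .$$
For any weighted branch $B$, let $\Phi_m(B)$ be the list $(\xi^0,\dots,\xi^{\tau-1})$ at its root when it is hung below $u$ in $T_m$ with weight $0$. For $B=B_a$, this is also the list at the copy already present. All asymptotics refer to $m\to\infty$. Every embedding is $O(m^\tau)$.

**Lemma 5.1.** *Suppose the GNN uniformly expresses $Q$. Suppose also that $B_0,\dots,B_r$ have weights in $\mathbb N$ and that, for all $n\in\mathbb N^r$,*
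$$Q\Big(C+\sum_{a\ge1}n_aB_a\Big)=\beta,\qquad Q\Big(C+B_0+\sum_{a\ge1}n_aB_a\Big)=1-\beta .$$
*Then $\mu$ can be chosen so that no $\lambda\in\mathbb R^r$ satisfies*
$$\Phi_m(B_0)=\sum_{a\ge1}\lambda_a\Phi_m(B_a)+O(m^{-\tau}).\tag{1}$$

*Proof.* Assume $\beta=1$, the other case being symmetric. Let $g(n)$ and $g_0(n)$ be the outputs on the two trees, for real $n$. The definable set $D=\{n:g(n)\ge1-\epsilon,\ g_0(n)\le\epsilon\}$ contains $\mathbb N^r$.

For rational $\mu\in(0,\infty)^r$, the set of $m>0$ with $m\mu\in D$ is unbounded, so it contains a half-line. Hence the definable function
$$\mu\mapsto\inf\{m\ge1:\ m'\mu\in D\text{ for all }m'\ge m\}$$
is finite on a dense subset of $(0,\infty)^r$, and therefore bounded on some ball. Take the center $\mu$ of this ball, rescaled to have sum $1$. For every $\lambda$, both $m\mu$ and $m\mu+\lambda$ lie in $D$ when $m$ is large. Thus
$$g(m\mu+\lambda)-g_0(m\mu)\ge1-2\epsilon>0.\tag{2}$$

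Suppose (1) holds. Compare $T_m$ with $C+0\cdot B_0+\sum_a(m\mu_a+\lambda_a)B_a$, which has the same vertices. Let $\delta_t$ be the largest difference between their embeddings at time $t$. By (1), the sums received by $u$ differ by $O(m\delta_t+m^{-\tau})$. At other vertices the sums differ by $O(\delta_t)$. Hence $\delta_{t+1}=O(m\delta_t+m^{-\tau})$. Since $\delta_0=0$, we get $\delta_\tau=O(1/m)$, contradicting (2). ∎

When $\Phi_m(B(k))$ has an asymptotic expansion in integer powers of $m$, let $H(k)$ be the vector of its coefficients of $m^i$ for $-\tau<i\le\tau$.

**Lemma 5.2.** *Let $B(k)$ be a branch of fixed shape whose weights are affine in $k\in\mathbb R^p$. There is an integer $L_0$, depending only on this family and the GNN, such that the following holds for every choice of $T_m$. Suppose the embeddings of $u$ have expansions in integer powers of $m$, and $H$ is defined and analytic along a line. Then any linear combination of the coordinates of $H$ with at least $L_0$ zeros on that line vanishes on the whole line.*

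*Proof.* The list $\Phi_m(B(k))$ is a definable function of $k$ and of the embeddings of $u$, and it is Lipschitz in the latter. So $H(k)$ is unchanged if we truncate those embeddings to $\sum_{|i|\le\tau}z_im^i$. The coefficients of an expansion are successive limits. Thus $H(k)$ is a definable partial function of $(k,z)$, and this function does not depend on $T_m$. The zero sets in question belong to one definable family. Each therefore has fewer than some fixed number $L_0$ of points, or contains an interval. Analyticity concludes. ∎

The next lemma says that large signals do not break the analytic dependence on a multiplicity inside a branch. We view $S(k)$ as a weighted tree, with weight $k\in\mathbb R$ on the roots of $R$.

**Lemma 5.3.** *Let $B_a=S(a)$ for $0\le a\le r$, and let $\mu$ be arbitrary. All embeddings in $T_m$, and in the branches $S(k)$ hung with weight $0$, have expansions in integer powers of $m$. In $S(k)$, the coefficients are analytic in $k\in\mathbb R$.*

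*Proof.* Hang all the $S(k)$ at once. Call a function $f(v,m)$ *regular* if it has expansions of the stated kind, with exponents bounded above independently of $v$. Call it *small* at $v$ if no positive power occurs there. Let $\mathcal M$ be the space of finite sums $\sum_jA^jg_j$ in which each $g_j$ is regular and small everywhere.

The members of $\mathcal M$ are regular. It contains the colors and constants, and is closed under $A$. It remains to show that it is closed under $\sigma$. Let $d=d(v)$ be the distance from $u$ to $v$.

***Claim.*** *Let $f\in\mathcal M$ and fix a parity. There are $c\ne0$ and an integer $e\ge0$ of that parity such that, whenever $d$ has that parity, $f$ has leading term $c\,m^{(e-d)/2}$ at $v$ if $d<e$, and is small at $v$ if $d\ge e$.*

This holds for everywhere small functions, with $e\le1$, and it survives the addition of such a function. So it suffices to pass from $f$ to $Af$. We show that a pair $(c,e)$ for $f$ gives the pair $(c,e+1)$ for $Af$ on the opposite parity, with one exception.

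If $1\le d\le e$, the parent contributes $c\,m^{(e+1-d)/2}$. This dominates the contributions of the children, whose weights do not depend on $m$. If $d\ge e+1$, all contributions are small. At $u$, the total weight of the neighbors is $m+O(1)$. So if $e\ge3$, the leading term at $u$ is $c\,m^{(e+1)/2}$. The exception is $e=1$. Then $Af$ is $c'm+O(1)$ at $u$ and small at the other vertices of even distance. We take the pair $(c',2)$, or $(1,0)$ if $c'=0$. This proves the claim.

Now fix $f\in\mathcal M$ and a parity. Let $a$ be the slope $a_1^+$ or $a_1^-$ of $\sigma$, according to the sign of $c$. Where $d\ge e$, Taylor expansion at the constant term of $f$ shows that $\sigma(f)-af$ is small, with coefficients analytic in $k$. Where $d<e$, the same follows from the expansion of $\sigma$ at infinity, because the leading term of $f$ does not depend on $k$. Hence
$$\sigma(f)=a_{\rm even}\mathbf 1_{\rm even}f+a_{\rm odd}\mathbf 1_{\rm odd}f+g$$
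with $g$ regular and small everywhere. Since $\mathbf 1_{\rm even}A=A\mathbf 1_{\rm odd}$ and $\mathbf 1_{\rm odd}A=A\mathbf 1_{\rm even}$, the first two terms lie in $\mathcal M$. ∎

*Proof of Theorem 3.9.* By Theorems 3.2 and 3.5, it suffices to show that the GNN cannot express a query containing boxes. Suppose it does. Take $L_0$ from Lemma 5.2 for the family $S(k)$. Put $B_a=S(a)$ for $0\le a\le L_0$, and take $\mu$ from Lemma 5.1.

By Lemmas 5.3 and 5.2, every linear form that vanishes on $H(1),\dots,H(L_0)$ also vanishes on $H(0)$. Thus $H(0)=\sum_a\lambda_aH(a)$ for some $\lambda$. This gives (1), a contradiction. ∎

## 6. Smooth GNNs miss a negation-free query

**Overview.** The polynomial GNN for $Q^\star$ uses the product $b_1b_2b_3b_4$. It vanishes when one count is zero, without vanishing identically. We show that the four smooth activations cannot produce a function with this behavior, and then apply Lemma 5.1.

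Each of the four activations has the form
$$\sigma(x)=\alpha_0+\alpha_1x+\alpha_2\,\eta(\kappa x),\qquad\eta(x)\in\{\tanh x,\ x\tanh x,\ x\operatorname{erf}x\}.\tag{3}$$
The function $\eta$ is even or odd. Let $\mathcal T$ be the smallest module of functions on $\mathbb R^p$, over the ring of polynomials, that contains $1$ and is closed under $f\mapsto\eta(f)$.

**Lemma 6.1.** *If $f_1,\dots,f_q\in\mathcal T$ are nonconstant and pairwise distinct up to sign, then $1,\eta(f_1),\dots,\eta(f_q)$ are linearly independent over the polynomials.*

The proof is in Appendix A. For tanh networks with constant coefficients, results of this kind go back to Fefferman [Fef94] and to Vlačić and Bölcskei [VB21].

For a function $g$ of $b\in\mathbb R^4$, let $g^{(i)}$ be $g$ with $b_1$ and $b_i$ exchanged. Let $V_0$ consist of the constants. Let $V_{n+1}$ be the real span of the functions $g$ and $\sum_{i=1}^4g^{(i)}$, where $g=p(b_1)$ or $g=p(b_1)\eta(f)$, with $p$ a polynomial and $f\in V_n$. These spaces increase, and we let $V$ be their union. Its members are analytic, and symmetric in $b_2,b_3,b_4$.

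**Lemma 6.2.** *A member of $V$ that vanishes on the hyperplane $b_4=0$ vanishes everywhere.*

*Proof.* Write $\bar f$ for the restriction of $f$ to the hyperplane. We prove two statements for $f\in V_n$, by induction on $n$.

- (i) If $\bar f=0$, then $f=0$.
- (ii) If $\bar f$ is symmetric in $b_1,b_2,b_3$, then $f$ is symmetric in all four variables.

Both are clear for $n=0$. For $f\in V_{n+1}$, write
$$f=\sum_\alpha\Big(p_\alpha(b_1)\,\eta_\alpha+\sum_{i=1}^4q_\alpha(b_i)\,\eta_\alpha^{(i)}\Big).$$
Here $\eta_0=1$. The other $\eta_\alpha$ equal $\eta(f_\alpha)$, with $f_\alpha\in V_n$ nonconstant and distinct up to sign. By (i) for $V_n$, the $\bar f_\alpha$ are also nonconstant and distinct up to sign. Call $\alpha$ *symmetric* if $\alpha=0$ or $f_\alpha$ is symmetric.

Suppose $\alpha$ is not symmetric, and let $i\le3$. By (ii) for $V_n$, the only transposition of $\{1,2,3\}$ that preserves the restriction of $f_\alpha^{(i)}$ is the one fixing $i$. For $j\ne i$, including $j=4$, the restriction of any $f_\gamma^{(j)}$ is preserved by some other transposition. So the restriction of $f_\alpha^{(i)}$ differs, up to sign, from that of every other $f_\gamma^{(j)}$. By Lemma 6.1, the coefficient of $\eta_\alpha^{(i)}$ must vanish in any linear relation on the hyperplane.

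Assume $\bar f=0$. For non-symmetric $\alpha$, taking $i=2$ gives $q_\alpha=0$, and then $i=1$ gives $p_\alpha=0$. For symmetric $\alpha$, Lemma 6.1 now gives
$$p_\alpha(b_1)+q_\alpha(b_1)+q_\alpha(b_2)+q_\alpha(b_3)+q_\alpha(0)=0 .$$
So $q_\alpha$ is constant and $p_\alpha=-4q_\alpha$. Hence $f=0$.

Assume $\bar f$ is symmetric. Then
$$f-f^{(2)}=\sum_\alpha\big(p_\alpha(b_1)\eta_\alpha-p_\alpha(b_2)\eta_\alpha^{(2)}\big)$$
vanishes on the hyperplane. As before, $p_\alpha=0$ for non-symmetric $\alpha$, and then $p_\alpha$ is constant for symmetric $\alpha$. Hence $f$ is symmetric. ∎

*Proof of Theorem 3.10.* Suppose a $\sigma$-GNN expresses $Q^\star$. Let $Y(b)$ be the branch whose root $y$ has four children $z_1,\dots,z_4$, where $z_i$ has a blue leaf of weight $b_i$ and a red leaf of weight $L-b_i$. All other vertices are red. Take $L_0$ from Lemma 5.2, with $(b,L)\in\mathbb R^5$ as the parameter. Then fix $L=L_0$.

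Let $C$ be a single red vertex $u$. Let $B_0=Y(1,1,1,1)$, and let $B_1,\dots,B_r$ be the $Y(b)$ with $b\in\{0,\dots,L\}^3\times\{0\}$. In a tree formed from these branches, $Q^\star$ holds at $u$ exactly when $B_0$ is present. Take $\mu$ from Lemma 5.1.

Call an error *negligible* if it is $O(m^{-N})$ for all $N$.

***Claim.*** *Up to a negligible error, every coordinate computed by the GNN on $T_m$ is a polynomial in $m$ at $u$, and has the following form on the branches $Y(b)$, $b\in\mathbb R^4$:*

| vertex | value |
|---|---|
| $y$ | $P_1(m)+g_1$ |
| $z_i$ | $P_2(m)+g_2^{(i)}$ |
| red leaf of $z_i$ | $P_3(m)+g_3^{(i)}$ |
| blue leaf of $z_i$ | $P_3(m)+(g_3+\delta)^{(i)}$ |

*The $P_d$ are polynomials without constant term that do not depend on $b$. The $g_d$ lie in $V$, with $g_1$ symmetric. The function $\delta$ lies in the real span of $1$ and $\eta(V)$.*

The colors and constants have this form, and linear combinations preserve it.

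Consider an application of $A$. At $u$ we obtain a polynomial in $m$. At $y$ we obtain a polynomial in $m$ plus $\sum_ig_2^{(i)}$, which is a symmetric member of $V$. At $z_1$ we obtain
$$P_1+LP_3+(g_1+Lg_3+b_1\delta),$$
and the bracket lies in $V$. The two leaves of $z_i$ receive the same value. So $A$ preserves the form.

Consider an application of $\sigma$. At each end of the real line, $\sigma$ differs from an affine function by $O(|x|^{-N})$ for all $N$. So if $P_d\ne0$, then $\sigma$ acts as one and the same affine function on all vertices at depth $d$, up to a negligible error. If $P_d=0$, the form is preserved by (3). At $u$, the polynomial is either constant or tends to $\pm\infty$, and the same reasoning applies. This proves the claim.

By the claim, every linear combination of the coordinates of $H(b)$ lies in $V$. Suppose one of them vanishes on $\{0,\dots,L\}^3\times\{0\}$. Applying Lemma 5.2 to one variable at a time, it vanishes on $b_4=0$. By Lemma 6.2 it then vanishes at $(1,1,1,1)$. So $H(1,1,1,1)$ lies in the span of the vectors $H(b)$ of $B_1,\dots,B_r$. This gives (1), a contradiction.

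The strict inclusion follows from Theorem 3.9 and Example 3.7. ∎

## 7. Discussion and open problems

A sum over an unbounded neighborhood magnifies any fixed error, so uniform expressivity depends on the ability to produce exact zeros. ReLU obtains them from its flat part, and polynomials from algebraic identities. Sigmoid, tanh, SiLU and GELU satisfy too few identities, and their approximation power does not make up for it. Our comparison concerns first-order queries and a fixed margin on all graphs. It does not address training, or graphs of bounded degree.

**Question 1:** What are the exact logics of sigmoid and GELU GNNs inside PGC2?

**Question 2:** Is the inclusion of Theorem 3.9 strict for softplus? Nested softplus units satisfy additional identities, so the method of Section 6 does not apply as it stands.

**Question 3:** What is the complexity of deciding whether a GC2 query belongs to PGC2?

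## References

[Ax71] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[BGL+26a] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. *Proc. ACM Manag. Data* 4(2), 2026.

[BGL+26b] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.

[BKM+20] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

[BKR24] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

[BLT26] M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. *ACM Trans. Comput. Logic* 27(2), 2026.

[Fef94] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

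[Gro21] M. Grohe. The logic of graph neural networks. *LICS*, 2021.

[KB23] S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

[Kha23] S. Khalife. The logic of rational graph neural networks. arXiv:2310.13139, 2023.

[KL26] A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

[Kol68] E. R. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.* 90, 1968.

[KT25] S. Khalife, J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. *ICLR*, 2025.

[LLPS93] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[MD58] N. S. Mendelsohn, A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 1958.

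[MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[VB21] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[vdPS03] M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

[Wil99] A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.

## Appendix A. Proof of Lemma 6.1

Restriction to a generic line keeps finitely many given analytic functions nonzero or nonconstant. So we may assume there is one variable $t$. Put $\mathcal T_{-1}=\mathbb R$, and let $\mathcal T_{n+1}$ be the $\mathbb R[t]$-span of $1$ and $\eta(\mathcal T_n)$. Thus $\mathcal T_0=\mathbb R[t]$. The members of $\mathcal T_n\setminus\mathcal T_{n-1}$ have *level* $n$. Suppose that
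$$p_0+\sum_\alpha p_\alpha\,\eta(f_\alpha)=0,\tag{4}$$
where the sum is nonempty and its coefficients $p_\alpha$ are nonzero polynomials. Let $n$ be the highest level of the $f_\alpha$.

### A.1. The cases $\tanh x$ and $x\tanh x$

We use Ax's theorem [Ax71]: if analytic functions $v_1,\dots,v_k$, with $k\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(v_1,\dots,v_k,e^{v_1},\dots,e^{v_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

Choose a finite set $U\subset\mathcal T_n$ containing the $f_\alpha$, such that each member of level $i$ lies in the $\mathbb R[t]$-span of $1$ and $\eta(U\cap\mathcal T_{i-1})$. Let $\Lambda$ be the group generated by $2U$ modulo constants, and let $\Lambda'=\Lambda\cap(\mathcal T_{n-1}/\mathbb R)$. The quotient $\Lambda/\Lambda'$ is torsion-free, so a basis of $\Lambda'$ extends to a basis of $\Lambda$. Represent this basis by integer combinations $v_j$ of members of $2U$. Let $X$ list the $e^{v_j}$ from the basis of $\Lambda'$, and let $Y$ list the others.

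For $f\in U$ we have $e^{2f}=\lambda X^aY^c$ with $\lambda>0$ and integer vectors $a,c$. Moreover, $c=0$ exactly when $f\in\mathcal T_{n-1}$. Since $\tanh f=1-2/(1+e^{2f})$, induction on the level gives $U\subset\mathbb R(t,X)$. So all the $v_j$ lie in $\mathbb R(t,X)$. By Ax's theorem, $t,X,Y$ are algebraically independent.

Thus (4) is an identity of rational functions
$$r_0+\sum_{f_\alpha\text{ of level }n}\frac{r_\alpha}{1+\lambda_\alpha X^{a_\alpha}Y^{c_\alpha}}=0,$$
with $r_0,r_\alpha\in\mathbb R(t,X)$, $r_\alpha\ne0$ and $c_\alpha\ne0$. Choose an integer vector $N$ such that $c\mapsto\langle c,N\rangle$ is injective on $\{\pm c_\alpha\}$. Changing the signs of some $f_\alpha$, we may assume $e_\alpha=\langle c_\alpha,N\rangle>0$. The triples $(\lambda_\alpha,a_\alpha,c_\alpha)$ are distinct.

Substitute $Y_j=s^{N_j}$, and generic positive numbers for $t$ and $X$. We obtain
$$r_0+\sum_\alpha\frac{r_\alpha}{1+\lambda'_\alpha s^{e_\alpha}}=0$$
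with real $r_\alpha\ne0$, $\lambda'_\alpha>0$, and distinct pairs $(\lambda'_\alpha,e_\alpha)$. Choose $\alpha$ with $e_\alpha$ maximal. The point $(\lambda'_\alpha)^{-1/e_\alpha}e^{i\pi/e_\alpha}$ is a pole of exactly one term, a contradiction.

### A.2. The case $x\operatorname{erf}x$

We work with differential fields $\mathbb F\supseteq\mathbb C$ of meromorphic functions, and use three classical facts.

- **(D1)** If elements with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$ (Ostrowski; see [Kol68]).
- **(D2)** Suppose $y_j'/y_j\in\mathbb F$ for $j\le k$. An element of $\mathbb F(y_1,\dots,y_k)$ whose derivatives span a finite-dimensional $\mathbb F$-space lies in $\mathbb F[y_1^{\pm1},\dots,y_k^{\pm1}]$ [vdPS03, Corollary 1.38].
- **(D3)** Such $y_j$ are linearly independent over $\mathbb F$ if no ratio of two of them lies in $\mathbb F$. To see this, divide a shortest relation by one of its terms and differentiate.

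Put $\mathbb K_0=\mathbb C$ and $\Theta_0=\{t\}$. Let $\mathcal R_n=\mathbb K_n[\Theta_n]$, with fraction field $\mathbb F_n$. Define
$$\mathbb K_{n+1}=\mathbb F_n\big(e^{-f^2}:f\text{ of level }n\big),\qquad\Theta_{n+1}=\big(\operatorname{erf}f:f\text{ of level }n\big),$$
taking one $f$ from each pair $\pm f$. Each $\mathbb K_n$ is a differential field containing the derivatives of the members of $\Theta_n$. Also $\mathcal T_n\subset\mathcal R_n$.

We prove that $\Theta_n$ is algebraically independent over $\mathbb K_n$, for all $n$. This contradicts (4), which is a nontrivial affine relation on $\Theta_{n+1}$ over $\mathbb K_{n+1}$. The case $n=0$ is clear. Assume independence up to $n$, and let $\deg$ denote the total degree in $\Theta_n$. Differentiation does not increase it.

An element $f$ of level $n$ has positive degree. This is clear for $n=0$. For $n\ge1$,
$$f=f_0+\sum_\gamma p_\gamma v_\gamma\operatorname{erf}v_\gamma,\tag{5}$$
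where $f_0\in\mathcal T_{n-1}$, the sum is nonempty, $p_\gamma\ne0$, and the $\operatorname{erf}v_\gamma$ are distinct members of $\Theta_n$.

***Claim 1.*** *If $r\in\mathbb F_n$ and $r'=ar+b$ with $a,b\in\mathcal R_n$, then $r\in\mathcal R_n$.*

Let $P\in\mathcal R_n$ be irreducible, with leading coefficient $1$ for a graded monomial order. All monomials of $P'$ are smaller than the leading monomial of $P$, and $P'\ne0$ because $P\notin\mathbb C$. So $P$ does not divide $P'$. If $P$ has exponent $k\ge1$ in the denominator of $r$, it therefore has exponent $k+1$ in that of $r'$. This contradicts the equation.

***Claim 2.*** *If $f,g$ have level $n$ and $f\ne\pm g$, then $\rho=e^{f^2-g^2}\notin\mathbb F_n$.*

Otherwise $\rho$ and $1/\rho$ lie in $\mathcal R_n$ by Claim 1, so $\rho\in\mathbb K_n$. Put $w=(f-g)(f+g)\ne0$. If $n=0$, then $w$ is constant. So both factors are constant, and so is $f$, which is impossible.

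Let $n\ge1$. For $\theta\in\Theta_n$, the derivation $\partial/\partial\theta$ commutes with differentiation, as one checks on $\mathbb K_n$ and $\Theta_n$. Since $w'=\rho'/\rho\in\mathbb K_n$, every $\partial w/\partial\theta$ is a complex constant. Thus $\deg w\le1$. After changing the sign of $g$ if needed, $\delta=f-g$ has degree $0$, so $\delta\in\mathcal T_{n-1}\setminus\{0\}$. Now $w=\delta(2f-\delta)$. For $\theta=\operatorname{erf}v_\gamma$ in (5), we get $\partial w/\partial\theta=2\delta p_\gamma v_\gamma$. This is a product of nonzero elements of $\mathcal R_{n-1}$, and $v_\gamma$ has positive degree there. So it is not constant, a contradiction.

Suppose now that $\Theta_{n+1}$ is dependent over $\mathbb K_{n+1}$. By (D1), some nonempty sum $w=\sum_jc_j\operatorname{erf}g_j$ lies in $\mathbb K_{n+1}$, with $c_j\in\mathbb C\setminus\{0\}$ and $g_j$ of level $n$, distinct up to sign. Its derivative is
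$$w'=\tfrac2{\sqrt\pi}\sum_jc_j\,g_j'\,e^{-g_j^2}.$$
By (D2), $w$ is an $\mathbb F_n$-linear combination of Laurent monomials in the generators $e^{-f^2}$. Merge the monomials whose ratio lies in $\mathbb F_n$. By Claim 2, the $e^{-g_j^2}$ can be kept as separate representatives.

Let $g=g_1$, and let $r$ be the coefficient of $e^{-g^2}$ in $w$. Differentiating and using (D3), we get
$$r'-2gg'r=\tfrac2{\sqrt\pi}c_1g'.$$
So $r\ne0$, and $r\in\mathcal R_n$ by Claim 1. Since $\deg g>0$, the term $gg'r$ has larger degree than both $r'$ and $g'$. This contradiction completes the induction. ∎

## Appendix B. The example of Remark 3.11

Let $\sigma(x)=x^3+1/(1+x^2)$. Its odd and even parts show that its networks compute all polynomials, as well as $1/(1+x^2)$.

For $j\ge1$, let $W_j$ be the result of applying $(I+A)^j$ to the constant $2$. Then $W_j(v)\ge\max(2,\deg v)$, and $W_{j+1}(w)\ge W_j(v)$ whenever $v$ and $w$ are adjacent. We show that for each GC2 formula $\varphi$ and all $j,N\ge1$, some $\sigma$-GNN computes a function $f$ with $|f-\varphi|\le W_j^{-N}$ at every vertex. The case $N=2$ gives uniform expressivity.

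Colors are computed exactly. For negation and conjunction, take $1-f$ and products, starting from a larger $N$.

For $\Diamond^{\ge s}\varphi$, take $f$ for $\varphi$ with parameters $j+1$ and $2M+1$. Let $a$ be the number of neighbors satisfying $\varphi$. Then $|Af-a|\le W_j^{-2M}$. Hence
$$z_i=\frac1{1+W_j^{2M}(Af-i)^2}$$
is within $4W_j^{-2M}$ of the indicator of $a=i$. For $M$ large enough in terms of $s$ and $N$, the function $1-\sum_{i=0}^{s-1}z_i$ has the required accuracy. ∎
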